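\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\dv}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Cl}{\mc C_{\rm loc}}
\newcommand{\Ce}{\mc C_{\rm enc}}
\newcommand{\Cd}{\mc C_{\rm dec}}
\newcommand{\Ca}{\mc C_{\rm all}}

\begin{document}
\title{Tight Worst-Case Gaps for Injective Deterministic Interference Channels with Intermittent Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two-user injective deterministic interference channels whose feedback links are randomly erased, a model for which Zaidi proposed rate regions based on noisy network coding. We first show that these regions can be improved by a factor of at most three, and that no smaller factor holds for all channels. Next, we find the worst-case value of the model's assumption that each encoder learns the erasures of \emph{both} links. For every memoryless law of the erasures, the largest total rate lost by dropping this assumption, over channels with $q$-bit interference symbols, is $\Delta q+O(1)$. The coefficient $\Delta$ is given by a binary hypothesis test. For independent links that are on with probabilities $p_1$ and $p_2$, it equals $\max_k p_k(1-p_k)$. In particular, when each encoder knows only its own erasures, changing the correlation of the two links can change the capacity region by an unbounded amount, unlike in the linear deterministic and Gaussian models.
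\end{abstract}

\section{Introduction}

In an interference channel (IC), two sender-receiver pairs share a medium and disturb each other. One of the few classes with a known capacity region is the injective deterministic class of El Gamal and Costa \cite{EC82}, for which Han-Kobayashi rate splitting \cite{HK81} is optimal. Suh and Tse \cite{ST11} solved this class with perfect feedback, and Vahid \textit{et al.} \cite{VSA12} gave bounds for it with rate-limited feedback.

Feedback that is erased at random was studied by Karakus, Wang and Diggavi \cite{KWD13,KWD15}. They found the capacity region of the linear deterministic IC, and that of the Gaussian IC to within a constant. Both answers depend only on the marginal erasure probabilities. In the linear deterministic model, it also makes no difference whether an encoder knows the erasures of its own link only \cite{KWD15} or of both links \cite{KWD13}. Zaidi \cite{Z14} considered the whole injective class. He applied noisy network coding \cite{LKEC11} to the IC with generalized feedback, and specialized the result to intermittent feedback with both erasure patterns revealed to both encoders. No converse is given in \cite{Z14}. This leaves open how much the rates can be raised, and at what price the assumption on the encoders can be removed.

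In this paper, we answer both questions in the worst case over the class. We first show that the capacity region lies within three times the region of \cite{Z14}. We also construct channels on which both regions of \cite{Z14} contain, asymptotically, only a third of the sum capacity.

Next, we turn to our main result, which determines to within an additive constant the largest value of knowing the other link's erasures. This knowledge amounts to at most one bit per channel use, it arrives with delay, and it is independent of the forward channel. Its value nevertheless grows linearly with the length of the interference symbols, unless each link's state determines the other's. The lower bound is a converse for all codes on an explicit channel. The matching upper bound is a coding scheme that applies to every injective channel and needs no side information at any terminal.

Our scheme builds on the cooperative binning of Kolte, \"Ozg\"ur and Permuter \cite{KOP16}. That technique requires a sender to know what its partner has overheard, a restriction discussed in \cite{GPSO17}; our result gives the worst-case cost of lifting it in the present model. Local and global delayed state information were compared in \cite{VC15} for erasures on the \emph{forward} links. Channels that suppress their output unless the two inputs are compatible were used in \cite{NELH14} to exhibit large gains from cooperation, and our examples use this device too.

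\section{Problem Setup}

All alphabets are finite and logarithms are binary. We write $\bar k=3-k$. The outputs at Decoders 1 and 2 are
\[
Y_3=f_3(X_1,T_2),\qquad Y_4=f_4(X_2,T_1),
\]
where $T_k=t_k(X_k)$ has range $\mc T_k$, and $f_3,f_4$ are one-to-one in their second argument. The states $S[i]=(S_1[i],S_2[i])\in\{0,1\}^2$ are i.i.d. over time with law $P(s_1,s_2)$, and $p_k=\Pr(S_k=1)$. After time $i$, Encoder $k$ receives $Y_{k+2}[i]$ if $S_k[i]=1$, and the erasure symbol $*$ otherwise. We assume throughout that $p_1+p_2>0$, and let $p_*$ be the smallest nonzero $p_k$.

Let $\tilde T_k=T_k$ if $S_{\bar k}=1$ and $\tilde T_k=*$ otherwise. By injectivity, the feedback to Encoder $\bar k$ is equivalent to $\tilde T_k$. Thus $T_k$ is overheard with probability $p_{\bar k}$.

\begin{definition}
The messages $W_1,W_2$ are independent, uniform and independent of the states. Encoder $k$ computes $X_k[i]$ from $W_k$ and its past feedback, and Decoder $k$ estimates $W_k$ from $Y_{k+2}^n$. The capacity region, under vanishing average error probability, is denoted by
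\begin{itemize}
\item $\Cl$ if no further information is given;
\item $\Ce$ if both encoders also know $S^{i-1}$ at time $i$, as in \cite{Z14};
\item $\Cd$ if both decoders also know $S^n$, as in \cite{KWD15};
\item $\Ca$ if the encoders and the decoders are all informed in this way.
\end{itemize}
\end{definition}

Both $\Ce$ and $\Cd$ lie between $\Cl$ and $\Ca$. We measure the total rate lost in passing from one region to another by
\[
\gap(\mc C,\mc C')=\max_{R\in\mc C}\ \min_{R'\in\mc C'}\ \big(|R_1-R_1'|+|R_2-R_2'|\big).
\]

\section{Limits of the Noisy Network Coding Regions}

\subsection{A Factor of Three}

We recall the two regions of \cite{Z14}. Put $\tilde T=(\tilde T_1,\tilde T_2)$. The region $\mc R_{\rm if}$ of \cite[Theorem 2]{Z14} consists of the pairs for which some $P_QP_{X_1|Q}P_{X_2|Q}$ and some $R_{10},R_{20}\ge0$ satisfy
\begin{subequations}\label{zif}
\begin{align}
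R_1&\le H(Y_3|T_2,\tilde T,Q)+H(\tilde T_1|Q),\\
R_1+R_{20}&\le H(Y_3|Q),\label{zb}\\
R_1-R_{10}+R_{20}&\le\min\{H(Y_3|Q),\,H(Y_3|T_1,\tilde T,Q)+H(\tilde T_2|Q)\},\\
R_1-R_{10}&\le\min\{H(Y_3|T_2,\tilde T,Q),\,H(Y_3|T_1,\tilde T,Q)\},\label{zd}\\
R_1-R_{10}&\le H(Y_3|T_1,T_2,\tilde T,Q)+H(\tilde T_1|Q)+H(\tilde T_2|Q),\label{ze}
\end{align}
\end{subequations}
together with the five inequalities obtained by exchanging the users. Let $\mc R^*\subseteq\mc R_{\rm if}$ be the region obtained by conditioning all entropies on $S$ and deleting the last two terms of \eqref{ze} and of its counterpart.

The region $\mc R_{\rm gf}$ of \cite[Theorem 1]{Z14} applies to arbitrary memoryless feedback signals $Y_1,Y_2$. It uses pairs $(U_1,X_1)$ and $(U_2,X_2)$ that are independent given $Q$, and descriptions $V_k$ drawn from $P_{V_k|U_k,Y_k,Q}$. We need only two of its constraints. With $\Psi=\sum_kI(V_k;Y_k|U_k,Q)$, they read
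\begin{equation}\label{zgf}
\begin{aligned}
R_1+R_{20}&\le I(U_1,V_1,U_2,V_2,X_1;Y_3|Q)+I(U_2,V_2;U_1,V_1,X_1|Q)-\Psi,\\
R_2-R_{20}&\le I(U_2,V_2,X_2;Y_4|U_1,V_1,Q)+I(U_1,V_1;U_2,V_2,X_2|Q)-\Psi .
\end{aligned}
\end{equation}

\begin{theorem}\label{th1}
Fix a state law with $p_1+p_2>0$.
\begin{enumerate}
\item Every injective deterministic IC satisfies $\Ca\subseteq3\mc R^*\subseteq3\mc R_{\rm if}$.
\item For every integer $m\ge1$ there is an injective deterministic IC for which $\Cl$ contains a pair with sum $3m$, while every pair in $\mc R_{\rm if}\cup\mc R_{\rm gf}$ has sum at most $m+4$, for any choice of $Y_1,Y_2$.
\end{enumerate}
\end{theorem}

\textbf{Proof:} See Section~\ref{pf1}.

\subsection{Comments}

\begin{remark}
We introduce $\mc R^*$ because $\mc R_{\rm if}$, as printed in \cite{Z14}, is not always achievable. Take binary inputs, $T_k=X_k$, $Y_3=Y_4=X_1\oplus X_2$ and $p_1=p_2=\frac12$. Uniform inputs satisfy \eqref{zif} with $R_1=R_2=\frac34$ and $R_{10}=R_{20}=\frac14$. However, both decoders see the same bit, so $R_1+R_2\le1$. Theorem~\ref{th1} gives the same factor for every region between $\mc R^*$ and $\mc R_{\rm if}$. None of our proofs assumes that any of these regions is achievable.
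\end{remark}

\section{The Value of the Other Link's State}

\subsection{Matching Bounds}

Suppose that $p_{\bar k}>0$, and that Encoder $k$ forms a randomized guess $\hat S\in\{0,1\}$ of $S_{\bar k}$ from $S_k$. Its two error probabilities are
\[
\alpha=\Pr(\hat S=0,S_{\bar k}=1),\qquad \beta=\Pr(\hat S=1,S_{\bar k}=0).
\]
Define
\begin{equation}\label{delta}
e_k=\min_{P_{\hat S|S_k}}\max\Big\{\alpha,\frac{\beta}{p_{\bar k}}\Big\},\qquad
\Delta_k=\frac{e_k}{1+e_k},\qquad \Delta=\max\{\Delta_1,\Delta_2\},
\end{equation}
with $e_k=0$ if $p_{\bar k}=0$.

\begin{theorem}\label{th2}
For every state law with $p_1+p_2>0$ and every integer $q\ge2$,
\[
\Delta q-\frac6{p_*}\ \le\ \sup\gap(\Ce,\Cd)\ \le\ \sup\gap(\Ca,\Cl)\ \le\ \Delta q+\frac4{p_*^2},
\]
where the suprema are over all injective deterministic ICs with $|\mc T_1|,|\mc T_2|\le2^q$.
\end{theorem}

\textbf{Proof:} The middle inequality follows from the inclusions among the regions. The upper bound is proved in Section~\ref{pfup} and the lower bound in Section~\ref{pflow}.

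By the same inclusions, the bounds also hold for $\sup\gap(\Ce,\Cl)$ and $\sup\gap(\Ca,\Cd)$. Informing the encoders is therefore worth $\Delta q+O(1)$ in the worst case, whether or not the decoders are informed. The proof of the lower bound also gives the following.

\begin{corollary}\label{cor}
Let $p_1=p_2=p\in(0,1)$ and let $q\ge2$ be an integer. There are an integer $m$ and an injective deterministic IC with $|\mc T_k|=2^q$ such that
\begin{itemize}
\item if $S_1=S_2$, then $\Cl$ contains $(m+q,\ pq(1-2^{-q}))$;
\item if $S_1,S_2$ are independent, then every pair in $\Cd$ satisfies $R_1+(1-p)R_2\le m+q+4$.
\end{itemize}
\end{corollary}

Thus, at $R_1=m+q$, making the links independent lowers the rate of user 2 from about $pq$ to at most $4/(1-p)$.

\subsection{Comments}

\begin{remark}\label{rdelta}
Write $p=p_{\bar k}$. An optimal guess in \eqref{delta} has
\begin{equation}\label{bal}
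\alpha=e_k,\qquad\beta=pe_k .
\end{equation}
Otherwise, mixing it slightly with a constant guess would reduce the larger of the two terms. The guess that ignores $S_k$ and equals 1 with probability $p^2/(1-p+p^2)$ has $\alpha=\beta/p=p(1-p)/(1-p+p^2)$. Hence
\begin{equation}\label{var}
\Delta_k\le p(1-p).
\end{equation}
For independent states, $\alpha$ and $\beta$ depend only on $\Pr(\hat S=1)$, so \eqref{bal} forces equality in \eqref{var}. At the other extreme, $\Delta_k=0$ exactly when $S_{\bar k}$ is a function of $S_k$.
\end{remark}

\begin{remark}
An informed encoder knows which of its symbols were overheard, so the two encoders share these symbols at no cost. An uninformed encoder must guess, and then pay in redundancy to repair its wrong guesses. The result is the maximum of $\Delta_1$ and $\Delta_2$ rather than their sum because, when both encoders overhear substantial information, they can exchange their states at a bounded cost.
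\end{remark}

\begin{remark}
Theorem~\ref{th2} bounds the interference alphabets only. If both links are present, our extremal channel has inputs of order $q^3$ bits. If $p_1=0$ and $0<p_2<1$, all its symbols have $O(q)$ bits, so for large $q$ the loss is a constant fraction of the sum capacity. The theorem does not determine the capacity region of each individual channel.
\end{remark}

\section{Proofs}

\subsection{A Lemma on Codes with Informed Terminals}

For a law $P_UP_{X_1|U}P_{X_2|U}$, a set $\mc K\subseteq\{1,2\}$ and $a_1,a_2\in\{0,1\}$, put
\[
\tau_k=H(T_k|U),\qquad
F_{k,\mc K}(a_1,a_2)=H\big(Y_{k+2},(T_j:a_j=1)\,\big|\,U,T_{\mc K^c}\big),
\]
where $T_{\mc K}=(T_j:j\in\mc K)$. Changing $a_j$ from 0 to 1 raises $F_{k,\mc K}$ by an amount in $[0,\tau_j]$ if $j\in\mc K$, and leaves it unchanged otherwise. The next lemma adapts the conditional independence and genie arguments of \cite{ST11,KWD13}.

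\begin{lemma}\label{lem}
Consider a code of length $n$ and rates $(R_1,R_2)$ with informed encoders, such that $H(W_k|Y_{k+2}^n,S^n)\le n\delta$ for $k=1,2$. There are a law as above and splittings $R_k=R_{k0}+R_{kk}$, with $R_{k0}\ge p_{\bar k}\tau_k$ and $R_{kk}\ge0$, such that for all $k$ and $\mc K$,
\begin{align}
R_{kk}+\sum_{j\in\mc K}R_{j0}&\le\E F_{k,\mc K}(S_2,S_1)+\delta,\label{o1}\\
R_{kk}+R_{10}+R_{20}&\le H(Y_{k+2})+\delta.\label{o2}
\end{align}
\end{lemma}

\textbf{Proof:} Let $Z[i]=(S[i],\tilde T_1[i],\tilde T_2[i])$. By induction, $X_k[i]$ is a function of $(W_k,Z^{i-1})$. The event $\{Z^i=z^i\}$ is thus the intersection of a condition on $S^i$, one on $W_1$ and one on $W_2$. So $W_1$ and $W_2$ are independent given $Z^i$.

Let $I$ be a uniform time index, let $U=(I,Z^{I-1})$, and take all single-letter variables at time $I$. Then $X_1,X_2$ are independent given $U$, and $S$ is independent of $(U,X_1,X_2)$. With $\kappa_k=p_{\bar k}\tau_k$, the chain rule gives
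\[
I(W_k;Z^n)=\sum_iH(\tilde T_k[i]\,|\,Z^{i-1},S[i])=n\kappa_k,\qquad H(Z^n|S^n)=n(\kappa_1+\kappa_2).
\]
Define $nR_{k0}=n\kappa_k+H(T_k^n|Z^n)$ and $nR_{kk}=H(W_k|T_k^n,Z^n)$. These add up to $nR_k$.

By injectivity, $(W_1,Y_3^n,S^n)$ determines $T_1^n$, $T_2^n$ and $Z^n$. Using conditional independence for the first equality,
\begin{align*}
nR_{11}+n\sum_{j\in\mc K}(R_{j0}-\kappa_j)&=H(W_1,T_{\mc K}^n|T_{\mc K^c}^n,Z^n)\\
&\le H(Y_3^n|T^n_{\mc K^c},Z^n)+n\delta\le nH(Y_3|T_{\mc K^c},U,Z)+n\delta .
\end{align*}
This is \eqref{o1}, because $\E F_{1,\mc K}(S_2,S_1)=\sum_{j\in\mc K}\kappa_j+H(Y_3|T_{\mc K^c},U,Z)$. Likewise,
\[
n(R_{11}+R_{10}+R_{20})=H(W_1,T_2^n,Z^n|S^n)\le nH(Y_3)+n\delta .
\]
The case $k=2$ is symmetric. \hfill$\blacksquare$

By Fano's inequality, every pair in $\Ca$ is a limit of rates of such codes with $\delta\downarrow0$.

\subsection{Proof of Achievability (Theorem~\ref{th2}, Upper Bound)}\label{pfup}

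Fix the law and the rates given by Lemma~\ref{lem}, with $\delta>0$. We construct a code that uses no side information. The encoders arrange to share $T_k$ at the times when a bit $J_k$ equals 1. Some of these times are reserved in advance, by a bit $\Omega_k\le J_k$, and carry a coded \emph{report} of rate $\lambda_k$. The others are selected after transmission. The shared symbols are then binned cooperatively as in \cite{KOP16}, and the decoders work backward as in \cite{WM85}.

\textbf{Parameters:} Let $\Omega_k$ be Bernoulli$(\sigma_k)$, independent of everything else. Call user $k$ \emph{active} if $p_{\bar k}^3\tau_k\ge2$.
\begin{itemize}
\item An inactive user has $\sigma_k=\lambda_k=0$ and $J_k=0$.
\item If both users are active, let $\sigma_k=2/(p_{\bar k}\tau_k)$, $J_k=\max\{\Omega_k,S_{\bar k}\}$ and $\lambda_k=1$.
\item If only user $k$ is active, let $\hat S$ be its optimal guess, and let
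\[
\sigma_k=\Delta_k+\frac2{p_{\bar k}\tau_k},\qquad J_k=\max\{\Omega_k,\hat S\},\qquad\lambda_k=p_{\bar k}\Delta_k\tau_k+\frac32 .
\]
\end{itemize}
By \eqref{var}, an active user has $\sigma_k\le p_{\bar k}$. It also satisfies
\begin{equation}\label{rep}
\lambda_k<p_{\bar k}\sigma_k\tau_k .
\end{equation}
If only user $k$ is active, then \eqref{bal} and $\sigma_k\ge\Delta_k$ give, with $p=p_{\bar k}$,
\begin{align}
\Pr(J_k=1)&=p+(1-p)\big(\sigma_k-(1-\sigma_k)e_k\big)\ge p,\label{many}\\
\Pr(\Omega_k=0,J_k=1,S_{\bar k}=0)&=(1-\sigma_k)pe_k\le p\Delta_k .\label{few}
\end{align}

Set $L_k=\sigma_k\tau_k$ for an active user and $L_k=p_{\bar k}\tau_k$ for an inactive one. In the latter case $L_k\le2/p_*^2$. As $\tau_k\le q$, in all cases
\begin{equation}\label{loss}
\lambda_k\le L_k\le R_{k0},\qquad L_1+L_2\le\Delta q+4/p_*^2 .
\end{equation}
We use the rates $R'_{k0}=(R_{k0}-L_k-2\delta)^+$ and $R'_{kk}=(R_{kk}-2\delta)^+$. We claim that
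\begin{align}
R'_{kk}+\sum_{j\in\mc K}R'_{j0}&<\E F_{k,\mc K}(J_1,J_2)-\sum_{j\in\mc K}\sigma_j\tau_j,\label{i1}\\
R'_{kk}+R'_{10}+R'_{20}+\lambda_1+\lambda_2&<H(Y_{k+2}),\label{i2}
\end{align}
each whenever some primed rate on its left side is positive.

Indeed, \eqref{i2} follows from \eqref{o2} and \eqref{loss}. For \eqref{i1}, start from \eqref{o1}. For each inactive user $j$, replace the argument $S_{\bar j}$ by 0. This lowers the expectation by at most $L_j$ if $j\in\mc K$, and not at all otherwise. Then replace $S_{\bar j}$ by $J_j$ for the active users. This does not lower the expectation: with two active users $J_j\ge S_{\bar j}$, and with one we use \eqref{many}. The claim follows.

Let the time-sharing variable $Q$ consist of $\Omega_1,\Omega_2$ and the randomness of the guess, which is a mixture of four deterministic maps. Put $J=(J_1,J_2)$. The pair $(Q,J)$ is independent of $(U,X_1,X_2)$. Let $V_k=T_k$ if $\Omega_k=1$, and $\hat T_k=T_k$ if $J_k=1$, each being $*$ otherwise. Write $\hat T=(\hat T_1,\hat T_2)$. Since $V_k$ is a function of $(\hat T_k,Q)$, the right side of \eqref{i1} equals
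\begin{equation}\label{pack}
H(Y_{k+2},\hat T\,|\,T_{\mc K^c},V_1,V_2,U,Q,J).
\end{equation}

\textbf{Codebook Generation:} Fix $\rho>R_1+R_2$. We use $B+1$ blocks of length $N$. A \emph{cooperation index} $c$ consists of two reports and a number in $[1:2^{N\rho}]$. For each block $b$, independently, draw the following with memoryless components.
\begin{enumerate}
\item A time-sharing sequence according to $P_Q$, known to all terminals.
\item For each $c$, a word $\dv u(c)$ according to $P_U$.
\item For each $c$ and each report $\ell_k\in[1:2^{N\lambda_k}]$, a word $\dv v_k(c,\ell_k)$ according to $P_{V_k|U,Q}$.
\item On top of it, words $\dv t_k(c,\ell_k,w_{k0})$, $w_{k0}\in[1:2^{NR'_{k0}}]$, according to $P_{T_k|V_k,U,Q}$.
\item On top of these, words $\dv x_k(c,\ell_k,w_{k0},w_{kk})$, $w_{kk}\in[1:2^{NR'_{kk}}]$, according to $P_{X_k|T_k,U}$.
\end{enumerate}
Also draw a uniformly random function $\phi_b$ that maps each pair $(c,\hat{\dv t})$ into $[1:2^{N\rho}]$.

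\textbf{Encoding:} In block $b$, Encoder $k$ sends $\dv x_k(c_b,\ell_{k,b},w_{k0,b},w_{kk,b})$. All components of $c_1$ and $c_2$, the reports $\ell_{k,1}$, and the messages of block $B+1$ equal 1. Let $\hat{\dv t}_b$ be the $\hat T$-sequence of block $b$.

The report $\ell_{k,b+1}$ of an active user contains its $N$ state bits from block $b$. If only user $k$ is active, it knows its $\hat T_k$-sequence of block $b$, and appends a random bin index of that sequence, of rate $\lambda_k-1$. In all cases, the reports and the time-sharing sequence determine the $J$-sequence of block $b$.

Encoder $\bar k$ sees $V_k$ through an erasure channel whose mutual information given $(U,Q)$ is $p_{\bar k}\sigma_k\tau_k$. By \eqref{rep}, it decodes each report at the end of the block that carries it, and so learns $\dv v_k$. After block $b+1$, both encoders then know $\hat{\dv t}_b$:
\begin{itemize}
\item If both users are active, every selected symbol was either reserved or overheard.
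\item If only user $k$ is active, \eqref{few} gives $H(\hat T_k|U,Q,S,V_k,\tilde T_k)\le p_{\bar k}\Delta_k\tau_k<\lambda_k-1$. So Encoder $\bar k$ recovers the sequence by Slepian-Wolf decoding \cite[Ch.~10]{GK11}.
\item If neither is active, $\hat T$ is constant.
\end{itemize}
Both encoders set
\[
c_{b+2}=\big(\ell_{1,b+1},\ \ell_{2,b+1},\ \phi_b(c_b,\hat{\dv t}_b)\big).
\]

After block $B+1$ they jointly send $c_{B+1}$ and $c_{B+2}$ to each decoder in turn, at one bit per use, by means of two input pairs with different outputs. If a decoder's output is constant, its primed rates vanish by \eqref{o2} and it is ignored. This phase takes $O(N)$ uses, independently of $B$.

\textbf{Decoding:} We treat Decoder 1, assuming $R'_{10}+R'_{11}>0$. It processes $b=B,\ldots,1$. At step $b$ it knows $c_{b+1}$ and $c_{b+2}$. These give the reports sent in block $b$, the $J$-sequence of that block, and $\phi_b(c_b,\hat{\dv t}_b)$.

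A candidate $(c,w_{10},w_{20},w_{11})$ then determines words $\dv u,\dv v_1,\dv v_2,\dv t_1,\dv t_2,\dv x_1$ and $\hat{\dv t}$. It is accepted if these words are jointly typical with the $(Q,J,Y_3)$-sequence and $\phi_b(c,\hat{\dv t})$ has the known value. The decoder outputs $(c,w_{10},w_{11})$ from any accepted candidate.

\textbf{Error Analysis:} Consider the ideal process in which every terminal is handed the correct outcome of each decoding step. It agrees with the real process up to the first error, so it suffices to show that each step succeeds in it with probability tending to one. In the ideal process, the indices used in block $b$ are independent of that block's codebook, its states and $\phi_b$. The transmitted sequences are therefore i.i.d. This justifies the encoders' steps above, and shows that the true candidate is accepted with high probability.

There are three kinds of candidates with a wrong $(c,w_{10},w_{11})$. Below, $\epsilon'$ can be made arbitrarily small through the typicality parameter.
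\begin{enumerate}
\item \emph{$c\ne c_b$.} Given the time-sharing sequence, the candidate's codewords are independent of the $(J,Y_3)$-sequence. They are jointly typical with it with probability at most $2^{-N(H(Y_3)-\epsilon')}$. Conditionally on this, the value of $\phi_b$ matches with probability $2^{-N\rho}$. There are at most $2^{N(\rho+\lambda_1+\lambda_2+R'_{10}+R'_{20}+R'_{11})}$ candidates, so \eqref{i2} suffices.
\item \emph{$c=c_b$ and $\hat{\dv t}\ne\hat{\dv t}_b$.} The value of $\phi_b$ matches with probability $2^{-N\rho}$, so $\rho>R_1+R_2$ suffices.
\item \emph{$c=c_b$ and $\hat{\dv t}=\hat{\dv t}_b$.} Let $\mc K$ be the set of $j$ for which $w_{j0}$ is wrong. The words $\dv x_1$ and $(\dv t_j)_{j\in\mc K}$ were drawn independently of the transmitted ones, given the layers they share. Yet they must be jointly typical with the true $(Y_3,\hat T)$-sequence. The channel is deterministic, so the relevant conditional mutual information is \eqref{pack}. By the joint typicality lemma \cite[Ch.~2]{GK11} and the union bound, \eqref{i1} suffices. It applies because a wrong index must have positive rate.
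\end{enumerate}
Decoder 2 is symmetric. Letting $N\to\infty$ and then $B\to\infty$ shows that $(R'_{10}+R'_{11},R'_{20}+R'_{22})\in\Cl$. By \eqref{loss}, the total loss is at most $\Delta q+4/p_*^2+8\delta$. Letting $\delta\to0$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of the Converse (Theorem~\ref{th2}, Lower Bound) and of Corollary~\ref{cor}}\label{pflow}

We may assume $\Delta=\Delta_1>0$. Put $p=p_2$ and
\[
m=\lceil6(q+1)^3/p\rceil\ \text{ if }p_1>0,\qquad m=\lceil6(q+2)/p\rceil\ \text{ if }p_1=0 .
\]

\textbf{The Channel:} Let $X_1=(T_1,G,M)$ and $X_2=(T_2,A)$, where $T_1,G,T_2,A\in\mathbb F_2^q$ and $M\in\mathbb F_2^m$. Define
\[
Y_3=\begin{cases}(1,T_1,M)&\text{if }G=T_2,\\ (0,T_2)&\text{if }G\ne T_2,\end{cases}
\qquad\qquad Y_4=(T_1+A,\ T_2).
\]
This channel is injective. User 1 gets through only when it predicts the interference $T_2$.

\textbf{Informed Encoders:} Encoder 1 sends uniform data in $(T_1,M)$. The encoders set both $G[i+1]$ and $T_2[i+1]$ to $T_1[i]$ if $S_2[i]=1$, and to 0 otherwise. Decoder 1 receives $m+q$ bits per use. Decoder 2 recovers $A[i]$ whenever $T_2[i+1]\ne0$, so user 2 has a memoryless erasure channel. Hence
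\begin{equation}\label{point}
\big(m+q,\ pq(1-2^{-q})\big)\in\Ce .
\end{equation}
This pair is within $\frac12$ of $(m+q,pq)$. It remains to show that every pair in $\Cd$ is at $\ell_1$-distance at least $\Delta q-5/p$ from $(m+q,pq)$.

\textbf{Uninformed Encoders:} Consider a code with $H(W_k|Y^n_{k+2},S^n)\le n\delta$ for $k=1,2$.

\emph{Step 1: Wrong predictions.} With $h$ the binary entropy function, let
\[
\epsilon=\frac1n\sum_i\Pr(G[i]\ne T_2[i]),\qquad\gamma=h(\epsilon)+\epsilon q .
\]
Let $D[i]=T_2[i]$ if $G[i]\ne T_2[i]$, and $D[i]=*$ otherwise. Then $H(D^n)\le n\gamma$ and $H(G^n|T_2^n)\le n\gamma$. The input $X_1^n$ is a function of $(W_1,S_1^n,D^n)$, and of $W_1$ alone if $p_1=0$. Therefore
\begin{equation}\label{leak}
I(X_1^n;W_2,S_2^n|S_1^n)\le n\gamma',
\end{equation}
where $\gamma'=\gamma$ if $p_1>0$ and $\gamma'=0$ otherwise.

Put $\omega=3\gamma+(q+1)\sqrt{\gamma'}$. We claim that
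\begin{equation}\label{omega}
\omega\le1+p\epsilon m/2 .
\end{equation}
We use $h(\epsilon)\le t\epsilon+\log(1+2^{-t})$, valid for all real $t$. If $p_1=0$, then $t=2$ gives $\omega\le1+3(q+2)\epsilon$. If $p_1>0$, then $x\le(1+x^2)/2$ and $q\ge2$ give $\omega\le\frac12+(q+1)^2\gamma$. Taking $t=2q+3$ yields $\omega\le1+3(q+1)^3\epsilon$. This proves \eqref{omega}.

\emph{Step 2: The entropy of $(T_1^n,G^n)$.} Let $\Lambda_i=(T_1^{i-1},G^n,S_1^n)$, and define
\[
g=\frac1nH(T_1^n),\qquad\eta_s=\frac1n\sum_iH(T_1[i]\,|\,\Lambda_i,S_1[i]=s),
\]
where $s$ ranges over the support of $S_1$. Since $S_1[i]$ is independent of $T_1^i$, we have $0\le\eta_s\le g$. The chain rule gives
\begin{equation}\label{chain}
H(T_1^n|G^n)\ge H(T_1^n|G^n,S_1^n)=n\sum_s\big(P(s,0)+P(s,1)\big)\eta_s .
\end{equation}
The sequence $T_2^n$ is a function of $(W_2,\tilde T_1^n)$. With \eqref{leak}, this implies
\begin{equation}\label{seen}
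H(\tilde T_1^n,G^n|S^n)\le I(X_1^n;W_2|S^n)+H(\tilde T_1^n|S^n)+H(G^n|T_2^n)\le n(pq+2\gamma).
\end{equation}

We next bound the entropy of the erased symbols. The argument is of the entropy-leakage type \cite{VMA14}, but must allow for a weak dependence of the input on the erasures. Let
\[
\xi_i=-\log\Big(\tfrac12P_{T_1[i]|\Lambda_i}(T_1[i]\,|\,\Lambda_i)+\tfrac12\,2^{-q}\Big).
\]
This is a function of $(X_1^n,S_1^n)$ with values in $[0,q+1]$, and $\frac1n\sum_i\E[\xi_i|S_1[i]=s]\le\eta_s+1$. Entropy is at most cross-entropy, so
\[
H(T_1^n|\tilde T_1^n,G^n,S^n)\le\sum_i\Pr(S_2[i]=0)\,H(T_1[i]\,|\,\Lambda_i,S_2[i]=0)\le\sum_i\E\big[(1-S_2[i])\xi_i\big].
\]
Let $I_i=I(S_2[i];X_1^n|S_1^n)$. Pinsker's inequality gives
\[
\E\,\big|\Pr(S_2[i]=0\,|\,X_1^n,S_1^n)-\Pr(S_2[i]=0\,|\,S_1[i])\big|\le\sqrt{I_i}.
\]
The variables $S_2[i]$ are independent given $S_1^n$, so $\sum_iI_i\le n\gamma'$ by \eqref{leak}. Thus $\sum_i\sqrt{I_i}\le n\sqrt{\gamma'}$, and
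\[
H(T_1^n|\tilde T_1^n,G^n,S^n)\le n\Big(\sum_sP(s,0)\eta_s+1+(q+1)\sqrt{\gamma'}\Big).
\]
Adding \eqref{seen} and $H(S^n)\le2n$, we obtain
\begin{equation}\label{key}
g\le\frac1nH(T_1^n,G^n)\le pq+\sum_sP(s,0)\eta_s+3+\omega-\gamma .
\end{equation}

\emph{Step 3: Rate bounds.} The output $Y_3^n$ is determined by $T_1^n$, $D^n$ and those $M[i]$ for which $D[i]=*$. Hence $H(Y_3^n|T_1^n,D^n)\le n(1-\epsilon)m$, and
\begin{equation}\label{r1}
R_1\le g+\gamma+(1-\epsilon)m+\delta .
\end{equation}
Moreover, $(W_2,Y_4^n,S^n)$ determines $T_1^n$, so $H(T_1^n|Y_4^n,S^n)\le n\delta$. Also, $(G^n,D^n)$ determines $T_2^n$. Therefore
\begin{align*}
n(R_1+R_2)&\le H(Y_3^n,Y_4^n|S^n)+2n\delta\\
&\le H(Y_4^n,D^n)+n(1-\epsilon)m+3n\delta\\
&\le nq+H(G^n)+n\gamma+n(1-\epsilon)m+3n\delta .
\end{align*}
We bound $H(G^n)=H(T_1^n,G^n)-H(T_1^n|G^n)$ by \eqref{key} and \eqref{chain}, and get
\begin{equation}\label{r12}
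R_1+R_2\le q+pq-\sum_sP(s,1)\eta_s+3+\omega+(1-\epsilon)m+3\delta .
\end{equation}

\emph{Step 4: The code defines a guess.} Define $\hat S$ by $\Pr(\hat S=0|S_1=s)=\eta_s/g$, or arbitrarily if $g=0$. Its error probabilities satisfy
\[
g\alpha=\sum_sP(s,1)\eta_s,\qquad g\beta=g(1-p)-\sum_sP(s,0)\eta_s .
\]
Let $r=|R_1-m-q|+|R_2-pq|$ and $r_0=r+3\delta-\epsilon m$. Then \eqref{r1}, \eqref{r12} and \eqref{key} give, in this order,
\[
q-g\le r_0+\omega,\qquad g\alpha\le r_0+3+\omega,\qquad g\beta\le p(q-g)+3+\omega .
\]
So each of $q-g$, $g\alpha$ and $g\beta/p$ is at most $r_1=r_0+(3+2\omega)/p$. By \eqref{delta}, $ge_1\le r_1$, and hence
\[
qe_1=(q-g)e_1+ge_1\le(1+e_1)r_1 .
\]
Finally, \eqref{omega} gives $\Delta q\le r_1\le r+3\delta+5/p$. Letting $\delta\to0$ completes the proof of Theorem~\ref{th2}. \hfill$\blacksquare$

\textbf{Proof of Corollary~\ref{cor}:} Use the same channel. If $S_1=S_2$, the code for \eqref{point} needs no side information. If the states are independent, put $\eta=\sum_s\Pr(S_1=s)\eta_s$. Then \eqref{omega} and \eqref{key}--\eqref{r12} give
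\[
R_1\le m+pq+(1-p)\eta+4+\delta,\qquad R_1+R_2\le m+q+pq-p\eta+4+3\delta .
\]
Add these with weights $p$ and $1-p$, and let $\delta\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th1}}\label{pf1}

\textbf{Part 1:} Let $q_k=\log|\mc T_k|$ and $d_k=\max_t\log|f_{k+2}(\mc X_k,t)|$. Then $H(Y_{k+2}|T_{\bar k})\le d_k$ and $H(Y_{k+2})\le d_k+q_{\bar k}$. Apply \eqref{o1} with $\mc K=\{k\}$ and with $\mc K=\emptyset$, together with \eqref{o2}. It follows that every pair in $\Ca$ satisfies, for $k=1,2$,
\[
R_k\le d_k+\min\{p_{\bar k}q_k,\ q_{\bar k}\},\qquad R_1+R_2\le d_1+d_2+q_k .
\]
Hence the numbers $z_k=(R_k-d_k)^+$ satisfy
\begin{equation}\label{zz}
z_k\le p_{\bar k}q_k,\qquad z_1+z_2\le\min\{q_1,q_2\}.
\end{equation}
The pair $(R_1,R_2)$ is dominated by $(d_1,0)+(0,d_2)+(z_1,z_2)$. The region $\mc R^*$ is convex and closed under lowering the rates, so it suffices to show that it contains these three points.

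For $(d_1,0)$, fix $X_2$ and choose $X_1$ so that $H(Y_3)=d_1$. Take $R_{10}=I(T_1;Y_3)$ and $R_{20}=0$. All constraints then follow from
\[
R_1-R_{10}=H(Y_3|T_1),\qquad R_{10}\le H(T_1)=H(Y_4),
\]
and $H(Y)\le H(Y|\tilde T_1,S)+H(\tilde T_1|S)$ for $Y=Y_3,Y_4$. The point $(0,d_2)$ is symmetric.

For $(z_1,z_2)$, take independent inputs with $T_1,T_2$ uniform, and $R_{k0}=z_k$. Then $H(\tilde T_k|S)=p_{\bar k}q_k$, and $H(Y_{k+2})\ge q_{\bar k}$ by injectivity. All constraints follow from \eqref{zz}.

\textbf{Part 2:} Assume $p_2>0$, by symmetry. Let $X_1=(A_1,G,G')$ and $X_2=(A_2,K,K')$. The symbol $A_1$ has more than $2m/p_2$ bits, and the other five have $m$ bits each. Let $T_1=X_1$, $T_2=K$, and
\[
Y_3=\begin{cases}(K,G')&\text{if }G=K,\\(K,*)&\text{otherwise,}\end{cases}\qquad
Y_4=\begin{cases}(X_1,A_2)&\text{if }(G,G')=(K,K'),\\(X_1,*)&\text{otherwise.}\end{cases}
\]
This channel is injective. In each block, Encoder 1 conveys $2m$ message bits per use to Encoder 2 with an erasure code on $A_1$. In the next block, the encoders place these bits in both $(G,G')$ and $(K,K')$, so Decoder 1 receives them. Meanwhile Decoder 2 receives $A_2$. Thus $(2m,m)\in\Cl$.

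We next show that every pair in $\mc R_{\rm if}\cup\mc R_{\rm gf}$ satisfies
\begin{equation}\label{ceil}
R_1+R_2\le H(Y_3|Q)+H(Y_4|X_1,Q)
\end{equation}
for some inputs that are independent given $Q$. For $\mc R_{\rm if}$, add \eqref{zb} to the counterpart of \eqref{zd} and use $T_1=X_1$.

For $\mc R_{\rm gf}$, recall that the total correlation of several groups of variables is the sum of their entropies minus their joint entropy. Apart from $-\Psi$, the right sides of \eqref{zgf} are total correlations given $Q$. The groups are $(U_1,V_1,X_1)$, $(U_2,V_2)$, $Y_3$ in the first line, and $(U_2,V_2,X_2)$, $(U_1,V_1,Y_4)$ in the second. Deleting $V_k$ from its group lowers either quantity by at most
\[
H(V_k|U_k,Q)-H(V_k|U_k,Y_k,Q)=I(V_k;Y_k|U_k,Q),
\]
since $V_k$ is independent of all other variables given $(U_k,Y_k,Q)$. Deleting both $V_1$ and $V_2$, and using the independence of the two users' variables, we get
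\[
R_1+R_{20}\le H(Y_3|Q),\qquad R_2-R_{20}\le I(U_2,X_2;U_1,Y_4|Q)\le H(Y_4|X_1,Q).
\]
This proves \eqref{ceil}.

Finally, fix a value of $Q$. Let $\mu=\Pr(G=K)$ and $\nu=\Pr(G=K,G'=K')$. Independence and Fano's inequality give
\[
H(K)=H(K|G)\le1+(1-\mu)m .
\]
Given the value of $K$ and the event $\{G=K\}$, the symbols $G'$ and $K'$ remain independent. A second use of Fano's inequality gives
\[
H(Y_3|K)\le1+\mu H(G'|K',K,\{G=K\})\le2+(\mu-\nu)m .
\]
Also $H(Y_4|X_1)\le1+\nu m$. The three bounds add up to $m+4$, which with \eqref{ceil} completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{EC82} A. El Gamal and M. H. M. Costa, ``The capacity region of a class of deterministic interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{HK81} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
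\bibitem{ST11} C. Suh and D. N. C. Tse, ``Feedback capacity of the Gaussian interference channel to within 2 bits,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{VSA12} A. Vahid, C. Suh, and A. S. Avestimehr, ``Interference channels with rate-limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{KWD13} C. Karakus, I.-H. Wang, and S. Diggavi, ``Interference channel with intermittent feedback,'' in \emph{Proc. IEEE ISIT}, 2013, arXiv:1305.3265.
\bibitem{KWD15} C. Karakus, I.-H. Wang, and S. Diggavi, ``Gaussian interference channel with intermittent feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015, arXiv:1408.4590.
\bibitem{Z14} A. Zaidi, ``Achievable regions for interference channels with generalized and intermittent feedback,'' arXiv:1409.1144, 2014.
\bibitem{LKEC11} S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
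\bibitem{KOP16} R. Kolte, A. \"Ozg\"ur, and H. Permuter, ``Cooperative binning for semideterministic channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016, arXiv:1508.05149.
\bibitem{GPSO17} I. B. Gattegno, H. H. Permuter, S. Shamai, and A. \"Ozg\"ur, ``Cooperative binning for semi-deterministic channels with non-causal state information,'' arXiv:1703.08099, 2017.
\bibitem{VC15} A. Vahid and R. Calderbank, ``Two-user erasure interference channels with local delayed CSIT,'' arXiv:1503.03449, 2015.
\bibitem{NELH14} P. Noorzad, M. Effros, M. Langberg, and T. Ho, ``On the power of cooperation: Can a little help a lot?'' arXiv:1401.6498, 2014.
\bibitem{WM85} F. M. J. Willems and E. C. van der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{GK11} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
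\bibitem{VMA14} A. Vahid, M. A. Maddah-Ali, and A. S. Avestimehr, ``Capacity results for binary fading interference channels with delayed CSIT,'' arXiv:1301.5309, 2013.
\end{thebibliography}
\end{document}
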